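# A BAYES SEQUENTIAL DESIGN WITH TWO BINARY EXPERIMENTS CAN HAVE INFINITELY MANY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A statistician must decide between two simple hypotheses $H_0$ and $H_1$, and may choose one of the experiments $E_1,\dots,E_m$ before each observation. Every observation costs one unit, and rejecting $H_i$ when it is true costs $w_i$. Let $\lambda$ be the current probability of $H_0$. Write $\rho(\lambda)$ for the Bayes risk and $\rho_j(\lambda)$ for the least risk of a procedure that begins with $E_j$.

Haggstrom [5] gave the following Bayes procedure. Sampling continues while $\lambda$ lies in an interval $(\pi_1,\pi_2)$. This interval is partitioned into sets $\Lambda_1,\dots,\Lambda_m$, where $\lambda\in\Lambda_k$ if $k$ is the first index minimizing $\rho_j(\lambda)$, and $E_k$ is performed on $\Lambda_k$. He estimated these sets in an example with three dosage levels and obtained five intervals. One would like to strengthen his theorem so that the choice of experiment, like the decision to stop, is governed by a few thresholds. We show that this is impossible, even for two dosage levels.

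For $m=2$, say that the Bayes plan *switches at least $n$ times* if $\rho_1-\rho_2$ is alternately positive and negative along a monotone sequence of $n+1$ points of $(\pi_1,\pi_2)$. Say that it *switches infinitely often* if there is an infinite sequence of this kind. The inequalities are strict, so no way of breaking ties removes a switch.

Section 3 gives an exact converse to Haggstrom's theorem. A partition of the continuation interval arises from some experiments if and only if every union $\Lambda_1\cup\dots\cup\Lambda_k$ is relatively closed. The experiments can be taken to be smooth, arbitrarily small perturbations of a single normal experiment.

That construction uses infinitely many outcomes. The main results concern two binary experiments, which have only four parameters between them. Section 4 treats the dosage example of [5] with its original constants: means $\pm1$ and $w_0=w_1=80$. For every $n$ there are two levels, depending on $n$, for which the plan switches at least $n$ times.

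Section 5 exhibits an open set of pairs of binary experiments such that, for almost every pair in it, the plan switches infinitely often for uncountably many choices of $(w_0,w_1)$. Such pairs occur in the dosage model whenever the two means are sufficiently far apart. The losses there are large, unequal and specially chosen. All our results concern exact optimality, and we do not claim that simple plans lose much risk.

Bradt and Karlin [2] already found optimal designs for dichotomous experiments to be complicated, and proposed a rule based on information numbers. Much later work is asymptotic [4], [7], [9]. Simple plans are known in limiting models. One experiment suffices in the diffusion limit of Araman and Caldentey [1]. Che and Mierendorff [3] solve a problem with two conclusive Poisson sources, and their plan uses at most four intervals.

On the negative side, Nguyen, Wainwright and Jordan [10] show that a fixed quantizer need not be optimal. Kan [6] disproves a conjectured arrangement of policy regions in a search-and-stop model (see Ross [12]). It is also known that the value function of a partially observed problem need not be piecewise linear [13], but this does not imply infinitely many changes of action. I know of no published example of two binary experiments with an unbounded or infinite number of switches. The interchange argument in Lemma 5.1(a) is borrowed from search theory [8], [12].

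**2. Preliminaries.** We give $H_0$ and $H_1$ positive weights $a$ and $b$, not necessarily summing to one, and call $x=b/a$ the *odds*. All functions of $(a,b)$ below are continuous and homogeneous of degree one. Put

$$V(a,b)=(a+b)\,\rho\big(a/(a+b)\big),\qquad h(a,b)=\min(w_0a,w_1b).$$

The likelihood ratio $R_j$ of $E_j$ will always be positive and finite. Define

$$T_jU(a,b)=a+b+E[\,U(a,bR_j)\mid H_0\,].$$

We use the following facts from [5] (Lemma 4.1, Theorem 4.4 and Section 5). The function $V$ is concave, $\rho_j(\lambda)=T_jV(\lambda,1-\lambda)$, and

$$V=\min(h,T_1V,\dots,T_mV).\tag{1}$$

Moreover, $V$ is the limit of the functions obtained by iterating the right side of (1), starting from $h$. Denote the continuation interval in terms of odds by $(A,B)$. Then $V(1,x)=w_1x$ for $x\le A$ and $V(1,x)=w_0$ for $x\ge B$.

LEMMA 2.1. (a) *If $0\le U\le h$ and $U\le T_jU$ for all $j$, then $U\le V$.*

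(b) *If $U\ge0$ solves* (1), *then $U=V$. Any procedure that always takes an action attaining the minimum in* (1) *is Bayes.*

(c) $\min(h,a+b)\le V\le h$.

PROOF. Under the hypothesis of (a), $U$ lies below each iterate, by induction.

For (b), regard $U$ as a function of $\lambda$. Take a procedure that always attains the minimum, with sample size $\tau$ and posterior probabilities $\lambda_n$. For every $n$,
$$U(\lambda)=E[\tau\wedge n+U(\lambda_{\tau\wedge n})].$$
Thus $E\tau<\infty$, and letting $n\to\infty$ shows that the risk is $U(\lambda)$. Hence $V\le U$, and (a) gives equality.

Part (c) follows from (1). ∎

A *corner* of a function is a point at which its one-sided derivatives differ.

LEMMA 2.2. *Let $m=1$ and $A<B$. Then $T_1V>h$ at odds outside $[A,B]$, and $V(1,\cdot)$ has corners at $A$ and $B$.*

PROOF. The function $T_1V(1,x)-w_1x$ is concave, has limit $1$ at $0$, and vanishes at $A$. It is therefore positive on $(0,A)$, and its right derivative at $A$ is negative. This proves both assertions at $A$. For $B$, interchange the hypotheses. ∎

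LEMMA 2.3. *Let $F$ be a difference of two concave functions on an open interval $J$. Suppose that its slope jumps upward on a dense set and downward on a dense set. Then, for all $s\in J$ outside a set of first category,*
$$F(x)-F(s)-F'_-(s)(x-s)$$
*takes both signs in every right neighborhood of $s$.*

PROOF. Call this expression $R(s,x)$, and fix $n$. If the slope jumps upward at $y$, then $R(y,x)>0$ for some $x\in(y,y+1/n)$. Both $F$ and $F'_-$ are left continuous. Hence $R(s,x)>0$ and $s<x<s+1/n$ for all $s$ in an open interval with right endpoint $y$.

The points $s$ for which $R(s,\cdot)$ is positive somewhere in $(s,s+1/n)$ therefore include a dense open set. The same holds for negative values. Intersect these sets over $n$. ∎

**3. The partitions that can occur.** Let $p$ be a positive $C^\infty$ probability density on the line such that $e^yp(y)$ is also a probability density. The normal density with mean $-\frac12$ and variance $1$ is an example. Let $E_*$ be the experiment with densities $p(y)$ under $H_0$ and $e^yp(y)$ under $H_1$. Fix losses for which the problem with $E_*$ alone has a nonempty continuation interval $(\pi_1,\pi_2)$. By a lemma of Wald and Wolfowitz [14], every interval with $0<\pi_1<\pi_2<1$ arises from suitable losses.

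THEOREM 3.1. *Let $C_1,\dots,C_m$ be closed sets with union $[\pi_1,\pi_2]$, and let $\eta>0$. There are experiments $E_j$ with $C^\infty$ densities $p^{(j)}(y)$ and $e^yp^{(j)}(y)$ such that*

(i) *$|p^{(j)}/p-1|<\eta$, and $E_j$ has the same two Kullback–Leibler numbers as $E_*$;*

(ii) *the problem with $E_1,\dots,E_m$ has continuation interval $(\pi_1,\pi_2)$;*

(iii) *for $\lambda\in[\pi_1,\pi_2]$, $\rho_j(\lambda)=\rho(\lambda)$ if and only if $\lambda\in C_j$.*

PROOF. Let $V$ and $T$ refer to $E_*$, and put $v(\xi)=V(1,e^\xi)$. By concavity, the distribution $\nu=v'-v''$ is a finite positive measure on $[\log A,\log B]$. By Lemma 2.2 it has an atom $c>0$ at $\log A$. Its translate by $-\log A$ is thus $c(\delta_0+\nu_1)$, where $\nu_1$ is a finite measure on $(0,l]$ and $l=\log(B/A)$.

Choose nonnegative $C^\infty$ functions $g_j$ of compact support whose zeros in $[\log A,\log B]$ are exactly the log odds of the points of $C_j$. For large $\theta$ we have $\int e^{-\theta s}\,d\nu_1(s)<1$, so $\sum_k\nu_1^{*k}$ is finite on bounded sets. Consequently
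$$\chi_j=c^{-1}\sum_{k\ge0}(-1)^k\,g_j*\nu_1^{*k}$$
is a $C^\infty$ function, and $\psi_j(y)=\chi_j(\log A-y)$ satisfies

$$\int\psi_j(s-\xi)\,d\nu(s)=g_j(\xi).\tag{2}$$

Alter $\psi_j$ smoothly outside $[-l-1,l+1]$ so that it has compact support and $\int\psi_j=\int e^y\psi_j=0$. Equation (2) remains true on $[\log A-1,\log B+1]$.

Set $p^{(j)}=p-\epsilon(\psi_j''+\psi_j')$. Integration by parts shows that $\psi_j''+\psi_j'$ is orthogonal to $1$, $e^y$, $y$ and $ye^y$. For small $\epsilon>0$ we therefore obtain experiments satisfying (i). Another integration by parts gives

$$T_jV(1,e^\xi)=TV(1,e^\xi)+\epsilon\int\psi_j(s-\xi)\,d\nu(s).$$

The last integral is continuous in $\xi$, has compact support, and is nonnegative on $[\log A-1,\log B+1]$. By Lemma 2.2, a sufficiently small $\epsilon$ gives $T_jV>h$ at all odds outside $[A,B]$.

On $[\log A,\log B]$ we have $T_jV(1,e^\xi)=v(\xi)+\epsilon g_j(\xi)$ and $\min_jg_j=0$. Thus $V$ solves (1) for the new experiments, and Lemma 2.1(b) yields (ii) and (iii). ∎

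COROLLARY 3.1. *A partition $\Lambda_1,\dots,\Lambda_m$ of $(\pi_1,\pi_2)$ is the Bayes partition for some experiments if and only if each $\Lambda_1\cup\dots\cup\Lambda_k$ is closed in $(\pi_1,\pi_2)$.*

PROOF. In any problem this union is the subset on which $\min_{j\le k}\rho_j=\rho$, and these functions are continuous. Conversely, take $C_k$ to be the closure of the union. ∎

For $m=2$, the theorem also shows that any two disjoint open subsets of $(\pi_1,\pi_2)$ can be the sets where $E_1$ and $E_2$, respectively, are strictly better. Their common boundary may be a Cantor set of positive measure.

**4. Arbitrarily many switches in the dosage example.** Let $W$ be normal with variance $1$, and with mean $-\mu$ under $H_0$ and $\mu$ under $H_1$. The experiment with *level* $k$ reports whether $W\ge k$. This event has probabilities $p_0=\Phi(-\mu-k)$ and $p_1=\Phi(\mu-k)$. An observation multiplies the odds by
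$$u=p_1/p_0\qquad\text{or}\qquad d=(1-p_1)/(1-p_0).$$

THEOREM 4.1. *Let $\mu=1$ and $w_0=w_1=80$. For every $n$ there are two levels for which the Bayes plan switches at least $n$ times.*

We compare two neighboring levels by differentiating with respect to the level. Let $T_{[k]}$, $V_{[k]}$ and $(A_k,B_k)$ refer to the problem in which only level $k$ is available, and write $v(x)=V_{[k]}(1,x)$. Put $\varphi_i=-\partial p_i/\partial k$ and $t=\varphi_1/\varphi_0$. The likelihood ratio of $W$ is strictly increasing, so $d<t<u$. With $v'$ denoting the right derivative, define

$$\Psi_k(x)=\varphi_0\big\{v(dx)+(t-d)x\,v'(dx)-v(ux)+(u-t)x\,v'(ux)\big\}.\tag{3}$$

If $v$ is differentiable at $ux$ and $dx$, this is the derivative of $T_{[k']}V_{[k]}(1,x)$ with respect to $k'$ at $k'=k$.

Call $x\in(A_k,B_k)$ *critical* for $k$ if some sequence of outcomes takes the odds from $x$ exactly to $A_k$ or $B_k$ at their first exit from $(A_k,B_k)$. The critical points form a countable set.

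We shall use the following fact ([11], Theorem 24.5). If concave functions $v_n$ converge pointwise to $v$ on an open interval, $y_n\to y$, and $v$ is differentiable at $y$, then both one-sided derivatives of $v_n$ at $y_n$ converge to $v'(y)$.

LEMMA 4.1. *There is $k_0>0$ such that the following hold for $|k|<k_0$.*

(a) *We have $[\frac18,8]\subset(A_k,B_k)$ and $u/d<64$. The endpoints $A_k,B_k$ are continuous in $k$. If all available levels tend to $k$, the Bayes risk tends to $V_{[k]}$.*

(b) *On $(A_k,B_k)$, $\Psi_k$ is right continuous. It is continuous at noncritical points and jumps strictly downward at critical points. If $x$ is noncritical for $k$, then $\Psi_{k'}(x\pm)\to\Psi_k(x)$ as $k'\to k$.*

(c) *On an open subinterval without critical points, $\Psi_k$ is affine with positive slope. In particular, $\Psi_k$ does not vanish identically on any open subinterval of $(A_k,B_k)$.*

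PROOF. (a) The one-sided partial derivatives of any Bayes risk $V$ lie in $[0,80]$. Since $\varphi_i<.4$,
$$|T_{[k']}V-T_{[k]}V|\le64\,|k'-k|\,(a+b).$$
Suppose that all available levels are within $\eta$ of $k$. Divide the Bayes risk of this problem, or that of the problem with level $k$ alone, by $1+64\eta$. The quotient satisfies the hypothesis of Lemma 2.1(a) for the other problem. Hence the two risks agree within a factor $1+64\eta$.

At level $0$, a majority vote among three observations has risk $3+80(3p_0^2-2p_0^3)<8.5<80/9$. Also $u=1/d=5.302\ldots$ there. The first two assertions follow for small $|k|$. Finally, $T_{[k]}V_{[k]}-h$ is jointly continuous, negative on $(A_k,B_k)$, and positive outside its closure. The endpoints are therefore continuous.

(b) Let $c(x)$ be the drop in the slope of $v$ at $x$. On $(A_k,B_k)$, equation (1) gives
$$c(x)=p_1c(ux)+(1-p_1)c(dx).$$
Since $c$ is bounded, $c(x)$ is the expectation under $H_1$ of $c$ at the exit point. Now $c$ vanishes outside $[A_k,B_k]$, and it is positive at the endpoints by Lemma 2.2. Thus $x$ is critical if and only if $c(ux)+c(dx)>0$. The assertions follow from (3), the inequalities $d<t<u$, and the convergence of derivatives.

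(c) On such an interval $I$, the time and side of exit along any given outcome sequence do not depend on $x$. A single procedure is therefore Bayes throughout $uI$, and a single procedure is Bayes throughout $dI$. So $v$ agrees on these intervals with affine functions $v_u$ and $v_d$, and
$$\Psi_k(x)=\varphi_0[v_d(tx)-v_u(tx)].$$
By concavity, the slope of $v_d$ is at least that of $v_u$. Equality would make $v$ affine on $[dx,ux]$. We would then have $T_{[k]}V_{[k]}(1,x)=v(x)+1+x$, which is impossible in the continuation interval.

An interval on which $\Psi_k$ vanishes has no critical points, by (b). This gives the last assertion. ∎

PROOF OF THEOREM 4.1. We first prove the following statement by induction on $n$.

$(\ast_n)$ *There are a level $k\in(-k_0,k_0)$ and noncritical points $x_1<\dots<x_{2n}$ in $(\frac18,8)$ such that $(-1)^i\Psi_k(x_i)>0$ for every $i$.*

For $n=1$, take $k=0$. At $\lambda=\frac12$, the test with boundaries $u^{\pm j}$ has risk
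$$\frac{80}{1+u^j}+j\,\frac{(u^j-1)(u+1)}{(u^j+1)(u-1)}.$$
For $j=1,2,3$ the values are $13.69\ldots$, $5.47\ldots$ and $4.86\ldots$. For $j\ge4$ they exceed $5.8$. If $x=1$ were critical, then $B_0=1/A_0=u^j$ for some $j$, and the tests with indices $j$ and $j+1$ would both be Bayes. The minimizing index is unique, so $1$ is noncritical.

Since $d=1/u$, there are only finitely many critical points. By symmetry, $T_{[k']}V_{[0]}(1,1)$ is even in $k'$, so $\Psi_0(1)=0$. Lemma 4.1(c) now gives $(\ast_1)$.

Suppose that $(\ast_n)$ holds and $(\ast_{n+1})$ fails. By Lemma 4.1(b), there is an open interval $K\subset(-k_0,k_0)$ such that, for each $k\in K$, the function $\Psi_k$ has sign $(-1)^i$ near $x_i$. For $k\in K$, no positive value of $\Psi_k$ precedes a negative value in $(x_1,x_2)$. Otherwise right continuity would supply the noncritical points required for $(\ast_{n+1})$. Since $\Psi_k$ vanishes on no interval, we may define
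$$\xi(k)=\sup\{x\in(x_1,x_2):\Psi_k(x)<0\}=\inf\{x\in(x_1,x_2):\Psi_k(x)>0\}.$$

There are noncritical points with negative values arbitrarily close to $\xi(k)$ on the left, and with positive values on the right. Their signs persist under small changes of $k$. Hence $\xi$ is continuous on $K$. Moreover,
$$\Psi_k(\xi(k)-)\le0\le\Psi_k(\xi(k)+),$$
so $\xi(k)$ is never critical.

Fix one level in $K$. Because $u/d<64$, there is an infinite outcome sequence that keeps the odds, started at $\xi(k)$, within $[\frac18,8]$. Use this same sequence at every $k\in K$. We claim that the odds always remain in $(A_k,B_k)$. Suppose this is true before step $i$. The odds at step $i$ are continuous in $k$, and they cannot equal $A_k$ or $B_k$ because $\xi(k)$ is noncritical. They lie between the endpoints for one level, and hence for every level in $K$.

Let $s_i$ count the factors $u$ among the first $i$ steps. For each $k\in K$, the sequence $s_i\log u+(i-s_i)\log d$ is bounded. Therefore
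$$\lim_{i\to\infty} s_i/i=\frac{-\log d}{\log u-\log d}\qquad(k\in K).$$
The left side does not depend on $k$. The right side is analytic in $k$, equals $\frac12$ at $0$, and tends to $0$ as $k\to\infty$. It cannot be constant on $K$. This contradiction completes the induction.

Now take $k$ and the points $x_i$ from $(\ast_n)$, and let $V$ be the Bayes risk when levels $k+\eta$ and $k$ are both available. The quotient
$$\eta^{-1}\big(T_{[k+\eta]}V-T_{[k]}V\big)(1,x_i)$$
is the average over levels in $[k,k+\eta]$ of (3), with $V(1,\cdot)$ in place of $v$. By Lemma 4.1(a) and the convergence of derivatives, it tends to $\Psi_k(x_i)$ as $\eta\downarrow0$. Also $V\le V_{[k]}<h$ at every $x_i$. For small $\eta$ the plan therefore switches at least $2n-1$ times. ∎

**5. Infinitely many switches.** The two levels above merge as $\eta\to0$, so a different construction is needed for a single problem with infinitely many switches. Consider binary experiments with the following success probabilities.

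| | $H_0$ | $H_1$ |
|---|---|---|
| $E_1$ | $f$ | $1-r$ |
| $E_2$ | $q$ | $1-g$ |

Put $Q=q^{200}$. Fix a closed rectangle $\mathcal R$, with nonempty interior, of pairs $(q,r)$ satisfying

$$.49<q<.5,\qquad1.04\,Q<2-\frac1{1-q}<1.06\,Q,\qquad50\,Q<r<60\,Q.\tag{4}$$

Such a rectangle exists because $[2-1/(1-q)]/Q$ exceeds $2$ at $q=.49$ and vanishes at $q=.5$. Note that $r<10^{-58}$. Write
$$\alpha=r/(1-f),\qquad\beta=(1-g)/q,\qquad\gamma=(1-r)/f.$$

THEOREM 5.1. *There is $\eta>0$ with the following property. Suppose that $(q,r)\in\mathcal R$, $0<f<\eta$, $0<g<\eta f$, and that $\log\alpha,\log\beta,\log\gamma$ are linearly independent over the rationals. Then the Bayes plan switches infinitely often for uncountably many pairs $(w_0,w_1)$.*

We shall show that, on a certain interval, $T_1V-T_2V$ is a rescaled copy of a fixed function $F$ plus an affine function. The function $F$ has dense corners of both kinds, and the two losses can be used to subtract its tangent line at a chosen point. Lemma 2.3 will then apply.

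Call a success in $E_1$ or a failure in $E_2$ a *signal*. Experiment $E_j$ transforms the weights by $N_j$ if there is a signal and by $M_j$ otherwise, where

$$M_1(a,b)=((1-f)a,\;rb),\qquad N_1(a,b)=(fa,\;(1-r)b),$$
$$M_2(a,b)=(qa,\;(1-g)b),\qquad N_2(a,b)=((1-q)a,\;gb).$$

These maps commute, and $M_j+N_j$ is the identity. The maps $M_1,M_2,N_1$ multiply the odds by $\alpha,\beta,\gamma$, respectively. We write composition as juxtaposition, so that $T_jU=a+b+UM_j+UN_j$. We take $f$ and $g$ small enough that $\alpha<1<2<\beta$.

An infinite word $\omega$ in the letters $1,2$ defines a *search*. Perform the indicated experiments until a signal occurs. Then reject $H_0$ if it came from $E_1$, and reject $H_1$ if it came from $E_2$. Put

$$\epsilon=w_0f,\qquad\delta=w_1g,\qquad\ell_1=(1+\epsilon)a+b,\qquad\ell_2=a+(1+\delta)b.$$

The risk of the search is the linear function
$$L_\omega=\sum_{i\ge1}\ell_{\omega_i}M_{\omega_1}\cdots M_{\omega_{i-1}},$$
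and the series converges uniformly in $\omega$. Let $G=\min_\omega L_\omega$ and $S_jU=\ell_j+UM_j$. Then $V\le G=\min(S_1G,S_2G)$. For every $U$,

$$S_1S_2U-S_2S_1U=\ell_1N_2-\ell_2N_1=\kappa(za-b)=:I,\tag{5}$$

where $\kappa=(1+\delta)(1-r)-g$ and $\kappa z=(1+\epsilon)(1-q)-f$.

For $s>0$, generate a word $\omega(s)$ as follows. If $s\ge1$, write $1$ and replace $s$ by $\alpha s$. If $s<1$, write $2$ and replace $s$ by $\beta s$. Then repeat. This word does not depend on the losses. Let $\Gamma=\{\alpha^i\beta^j:i,j\in\mathbb Z\}$.

LEMMA 5.1. *Suppose that $\kappa,z>0$ and that $\log\alpha/\log\beta$ is irrational.*

(a) *At odds $zs$ we have $G=L_{\omega(s)}$.*

(b) *The corners of $s\mapsto G(1,zs)$ lie in $\Gamma$ and are dense in $(0,\infty)$.*

(c) *There is a concave function $G_0$, not depending on the losses, such that $G(a,zb)-\kappa zG_0(a,b)$ is linear.*

PROOF. (a) Let $\Delta=S_1G-S_2G$. Since $G=S_1G-\Delta^+=S_2G-\Delta^-$, equation (5) gives
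$$\Delta=I+\Delta^+M_2-\Delta^-M_1.$$
At odds $x\ge z$ it follows that $\Delta^+\le\Delta^+M_2$. The map $M_2$ preserves this region and its powers tend to zero, so $\Delta\le0$ there. Likewise $\Delta\ge0$ for $x\le z$. Hence any word is optimal that uses $1$ above $z$, uses $2$ below $z$, and uses either letter at $z$.

(b) If $s\notin\Gamma$, the orbit of $s$ never meets $1$. Each letter of $\omega(s')$ then agrees with that of $\omega(s)$ for $s'$ close enough to $s$. Thus the supporting functions $L_{\omega(s')}$ converge to $L_{\omega(s)}$ as $s'\to s$, and there is no corner at $s$.

If the orbit meets $1$, the next two letters may be either $12$ or $21$, with the same continuation. By (5), this gives two distinct supporting linear functions, and hence a corner.

Suppose that no orbit starting in some open interval meets $1$. All points of the interval then have the same word. On the logarithmic scale, its successive images are intervals of a fixed length that avoid $0$. But every orbit enters $[\log\alpha,\log\beta)$, where the map is an irrational rotation. The midpoints of these images therefore come arbitrarily close to $0$, a contradiction.

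(c) Put $\phi=\ell_1N_1^{-1}$. For every word, the series $\sum_i\phi N_{\omega_i}M_{\omega_1}\cdots M_{\omega_{i-1}}$ telescopes to $\phi$. Also $\ell_1-\phi N_1=0$ and $\ell_2-\phi N_2=-IN_1^{-1}$. Hence
$$L_\omega=\phi-\sum_{i:\,\omega_i=2}IN_1^{-1}M_{\omega_1}\cdots M_{\omega_{i-1}}.$$
All the maps are diagonal and independent of the losses, while $I(a,zb)=\kappa z(a-b)$. Evaluate at $(a,zb)$ and minimize over $\omega$. ∎

Let $J=(1.4Q,1.6Q)$. From now on, limits are taken as $f\to0$ and $g/f\to0$, and are uniform in $(q,r)\in\mathcal R$ and $s\in J$. Inequalities are asserted for all sufficiently small $f$ and $g/f$; this determines $\eta$. For $s\in J$, define

$$P_s=(2-f)a+(1+r+w_1r^2)b+L_{\omega(\gamma s)}N_1+L_{\omega(\gamma\alpha s)}N_1M_1.\tag{6}$$

This is the risk of trying $E_1$ at most twice, beginning the indicated search after a success, and rejecting $H_1$ after two failures.

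LEMMA 5.2. *For each $s\in J$ there is exactly one pair of losses for which the linear functions $P_s$ and $L_{\omega(s)}$ coincide. For this pair,*

$$.03<\epsilon<.07,\qquad198<w_1r^2<200,\qquad.51<z<.55,$$

*and $\kappa=1-r+o(1)$, $\delta\to0$, $w_0\to\infty$, $gw_0w_1\to0$. The common function is*

$$L=(2+o(1))\,a+(2+2r+w_1r^2+o(1))\,b.\tag{7}$$

PROOF. For a given search, let $n_{ij}$ be the expected number of uses of $E_j$ under $H_i$. Then
$$L_\omega=[(1+\epsilon)n_{01}+n_{02}]\,a+[n_{11}+(1+\delta)n_{12}]\,b.$$
Exactly one signal occurs, so
$$fn_{01}+(1-q)n_{02}=1,\qquad(1-r)n_{11}+gn_{12}=1.$$

Since $s\beta^{199}<1<s\beta^{200}$, the word $\omega(s)$ begins with exactly $200$ twos. By (4), $\alpha\beta^{101}<1<\alpha\beta^{200}$. Thus, once an orbit is in $[\alpha,\beta)$, every run of twos has length at most $200$, and every one is followed by at least $100$ twos. For $\omega(s)$ this gives

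$$Q\le n_{01}\le1.001\,Q,\qquad200-o(1)\le n_{12}\le200/(1-r).\tag{8}$$

Consequently $n_{02}=1/(1-q)+o(1)$ and $n_{11}=1/(1-r)+o(1)$.

Each of $\omega(\gamma s)$ and $\omega(\gamma\alpha s)$ begins with a run of ones whose length tends to infinity and is $O(\log(1/f))$. For these two words, therefore,
$$fn_{01}\to0,\qquad n_{02}\le2,\qquad n_{12}\to0,\qquad(1-r)n_{11}\to1.$$

Equating the coefficients of $a$ and of $b$ in $P_s=L_{\omega(s)}$ now gives the linear equations

$$(n_{01}+o(1))(1+\epsilon)=2-\frac1{1-q}+o(1),$$
$$(r^2+o(1))\,w_1=n_{12}+\frac1{1-r}-2-2r+o(1).$$

Here the $n_{ij}$ are those of $\omega(s)$, and the terms $o(1)$ do not involve the losses. By (4) and (8), the solution is unique and satisfies the bounds on $\epsilon$ and $w_1$. The remaining assertions follow by substitution, using $g/f\to0$. ∎

The next lemma passes from searches to arbitrary procedures.

LEMMA 5.3. *Fix $s\in J$ and the losses of Lemma* 5.2. *All odds in $zJ$ belong to the continuation interval, and at these odds*

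$$T_1V-T_2V=(2-f)a+(1+r+w_1r^2)b+GN_1+GN_1M_1-G.\tag{9}$$

PROOF. Put $x_1=2.7zQ$ and $x_2=\epsilon/(1-r)$. Then $x_2<.071$ and $\alpha x_2>1.5Q>x_1$.

*Step 1: preliminary bounds.* The word $1212\cdots$ has risk at most $5a+1.1b$. Preceded by four twos, it has risk at most $2.2a+5.2b$. Thus

$$G\le5a+1.1b\ \text{ everywhere},\qquad G<2.6a\ \text{ for }x\le x_2.\tag{10}$$

Interchanging letters $200$ and $201$ of $\omega(s)$ changes its risk by
$$IM_2^{199}=\kappa[zq^{199}a-(1-g)^{199}b].$$
If $x\ge x_1$, then $zq^{199}a\le b/(2.7q)<.76b$. Hence

$$G\le L-.2b\quad\text{for }x\ge x_1.\tag{11}$$

Since $198\cdot1.4\cdot.51/60>2$, we also have

$$w_1rb>2a\quad\text{for }x\ge1.4zQ.\tag{12}$$

By (10) and (12), $w_1b>G$ for $x\ge1.4zQ$. As $w_0$ is large, it follows that $V\le G<h$ on $zJ$. This is the first assertion of the lemma.

Lemma 2.1(c) gives $VN_1=\epsilon a$ for $x\ge x_2$, and $VN_1\ge(1-r)b$ for $x\le x_2$. Because $gw_0w_1\to0$, it also gives $VN_2=\delta b$ for $x\le w_0$. Therefore

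$$T_1V=S_1V\ \text{ for }x\ge x_2,\qquad T_2V=S_2V\ \text{ for }x\le w_0.\tag{13}$$

*Step 2: $T_1V\ge G$ for $x_1\le x\le x_2$.* Let
$$U=\min(w_1b,\;a+w_1rb,\;1.9a).$$
Then $U\le h$. We have $T_1U\ge U$ because $UM_1\ge\min(w_1rb,.9a)$. We have $T_2U\ge a+b+UM_2\ge U$ because $\delta\le1$ and $1.9q>.9$. Lemma 2.1(a) gives $V\ge U$.

For $x_1\le x\le x_2$, it follows that
$$T_1V\ge a+(2-r)b+UM_1\ge\min\{a+w_1rb,\;\;(2-f)a+(2-r+w_1r^2)b,\;\;2.8a\}.$$
The first and third entries exceed $G$, by (10) and (12). By (7), the second is $L-3rb+o(1)(a+b)$. Since $x_1$ is bounded away from zero, this is at least $L-.2b$, and (11) applies.

*Step 3: $V=G$ for $x_1\le x\le w_0/2$.* Let $H=\min(w_0a,G)$, so that $V\le H$, and put
$$e=\sup_{x\ge x_1}\frac{H-V}{a+b}<\infty.$$
For $x\ge w_0$, Lemma 2.1(c) gives $V=w_0a$, and hence $V=H$.

Suppose that $x_1\le x\le w_0$. Then $h\ge H$ by Step 1. Also $S_jH\ge H$ for $j=1,2$. Indeed $S_jG\ge G$, while
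$$S_1(w_0a)=w_0a+a+b,\qquad S_2(w_0a)\ge b+.49w_0a\ge1.1b+5a\ge G.$$
The map $M_2$ keeps the odds at or above $x_1$, and so does $M_1$ when $x\ge x_2$. Each multiplies total weight by at most $1-g$. In these cases (13) gives
$$T_jV=S_jV\ge H-(1-g)e(a+b).$$
The remaining case, $j=1$ and $x<x_2$, is covered by Step 2. Equation (1) now implies $e\le(1-g)e$, so $e=0$. Finally, $H=G$ for $x\le w_0/2$ by (10).

*Step 4: proof of* (9). Let $x\in zJ$, so that $x<.88Q$. The three odds $\beta x$, $\gamma x$ and $\gamma\alpha x$ all lie in $[x_1,w_0/2]$, where $V=G$. Since $x<z$, (13) and Lemma 5.1(a) give
$$T_2V=S_2G=G.$$

Put $(a',b')=M_1(a,b)$. Then $w_1rb'<200Qa'$, so Lemma 2.1(c) gives $VM_1(a',b')=w_1rb'$. At $(a',b')$ we therefore have
$$T_1V\le a'+b'+w_1rb'+\epsilon a'<1.1a'.$$
At the same point $h>2a'$ by (12), and consequently $T_2V\ge a'+VM_2\ge(1+q)a'$ by Lemma 2.1(c). Hence $E_1$ is optimal there, and
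$$V(a',b')=a'+b'+w_1rb'+GN_1(a',b').$$
Substituting this in $T_1V=a+b+VM_1+GN_1$ proves (9). ∎

PROOF OF THEOREM 5.1. Define on $J$
$$F(s)=(G_0N_1+G_0N_1M_1-G_0)(1,s).$$
This function does not depend on the losses. By Lemma 5.1(b) and (c), the slope of the last term jumps upward on a dense set, and this term has no corners outside $\Gamma$. The slope of the sum of the first two terms jumps downward on a dense set, and this sum has no corners outside $\gamma^{-1}\Gamma$. The independence hypothesis makes $\Gamma$ and $\gamma^{-1}\Gamma$ disjoint. Thus no corners cancel, and Lemma 2.3 applies.

Choose $s\in J$ outside both the exceptional set of that lemma and the countable set $\Gamma\cup\gamma^{-1}\Gamma$. Take the losses given by Lemma 5.2, and put
$$D(y)=(T_1V-T_2V)(1,zy),\qquad y\in J.$$
By (9) and Lemma 5.1(c), $D-\kappa zF$ is affine.

At $y=s$, each of the three terms of (9) involving $G$ is differentiable. By Lemma 5.1(a), its tangent is obtained by replacing $G$ with the risk of the corresponding word. Comparing (9) with (6), we see that the tangent to $D$ at $s$ is $(P_s-L_{\omega(s)})(1,zy)$. This is identically zero. Therefore
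$$D(y)=\kappa z\,[F(y)-F(s)-F'(s)(y-s)].$$
By the choice of $s$, the function $D$ takes both signs in every right neighborhood of $s$. The corresponding odds lie in the continuation interval, so the plan switches infinitely often.

It remains to count the losses. All admissible $s$ that give one particular pair $(w_0,w_1)$ are zeros of the same continuous function $D$. Since $D$ has dense corners, its zeros are nowhere dense. The admissible $s$ form the complement of a set of first category in $J$. By Baire's theorem they give uncountably many pairs. ∎

COROLLARY 5.1. *In the dosage model, for every sufficiently large $\mu$, there are two levels and losses $w_0,w_1$ for which the Bayes plan switches infinitely often.*

PROOF. For $(q,r)\in\mathcal R$, take the levels $k_1=\mu+\Phi^{-1}(r)$ and $k_2=-\mu-\Phi^{-1}(q)$. They give the experiments above, with
$$f=\Phi(-2\mu-\Phi^{-1}(r)),\qquad g=\Phi(-2\mu-\Phi^{-1}(q)).$$
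Since $r<q$, both $f$ and $g/f$ tend to zero uniformly on $\mathcal R$ as $\mu\to\infty$.

Fix a large $\mu$. No nontrivial integer relation among $\log\alpha,\log\beta,\log\gamma$ holds identically in $(k_1,k_2)$. Indeed, only $\beta$ varies with $k_2$, while $\gamma\to\infty$ and $\alpha\uparrow1$ as $k_1\to\infty$. By analyticity, each such relation holds only on a null set. Theorem 5.1 therefore applies to almost every pair of levels in a rectangle. ∎

The independence hypothesis in Theorem 5.1 cannot simply be dropped. Suppose that all the likelihood ratios of two binary experiments are integer powers of one number. For any prior in $(\pi_1,\pi_2)$, the Bayes procedure is then specified by assigning actions to a fixed finite range of exponents. So $\rho$ is the minimum of finitely many affine functions, each $\rho_j$ is piecewise affine, and the number of switches is finite. Whether infinitely many switches can occur with the particular constants of Theorem 4.1 is not settled here.
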